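# Sharp Adaptive Density and Poisson Intensity Estimation on Critical Besov Balls

Claude

*Autonomous unpublished manuscript*

***Abstract*— Willett and Nowak bounded the squared Hellinger risk of a multiscale density estimator by $C(\log^2 n/n)^{2\alpha/(2\alpha+1)}$ for Besov densities with $1/p=\alpha+1/2$ that are bounded above and below. This paper determines the minimax risk on those classes up to a factor $1+o(1)$, and does the same for all $1/p>\alpha+1/2$. One estimator attains this risk without knowing the smoothness, the radius of the ball, or the bounds on the density. The constant is the value of an extremal problem that maximizes Hellinger loss per unit of Besov cost under a Kullback–Leibler constraint. When $1/p=\alpha+1/2$ and $\alpha\le 3/2$, it has a closed form that agrees with a Gaussian calculation. For large $\alpha$ the Gaussian value is wrong, and the normalized minimax risk can oscillate without converging. The results carry over to Poisson intensities.**

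Keywords: Besov spaces, false discovery rate, Hellinger distance, minimax constant, sharp adaptation, wavelets

## I. Exact Risk in Density and Poisson Intensity Estimation

A density or Poisson intensity may contain many narrow features at unknown locations. Besov spaces with a small integrability index model this situation. The main theorem of Willett and Nowak [1, Theorem 1] concerns densities $f\in B^\alpha_q(L_p([0,1]))$ with $\alpha>0$, $1/p=\alpha+1/2$, $q\le p$ and $0<C_\ell\le f\le C_u$. It states that a penalized likelihood estimator, which does not depend on $\alpha$, satisfies

$$\mathbb E\,H^2(f,\hat f)\le C\left(\frac{\log^2 n}{n}\right)^{2\alpha/(2\alpha+1)}. \tag{1}$$

This paper makes two contributions. The first replaces (1) by an asymptotic equality: we find the minimax risk, including its constant, and construct an estimator that attains it on all of these classes at once. The risk is smaller than the bound (1) by a factor of order $(\log n)^{2\alpha/(2\alpha+1)}$. The second contribution is an analysis of the constant, which shows that the usual Gaussian approximation to empirical wavelet coefficients gives the right answer for low smoothness and a wrong one for high smoothness.

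### A. Problem Formulation

We observe $n$ independent draws from a density $f$ on $[0,1]$. Logarithms are natural. Put

$$\mathsf h(x,y)=(\sqrt x-\sqrt y)^2,\qquad \mathsf k(x,y)=x\log(x/y)-x+y .$$

For non-negative functions on $[0,1]$ or on $\mathbb R$, let $H^2(u,v)=\int\mathsf h(u,v)$ and $K(u,v)=\int\mathsf k(u,v)$.

An exact constant refers to a particular norm. As in [1], we use a wavelet norm. Fix a real orthonormal scaling function $\phi$ and an associated wavelet $\psi\in C^1$, such that $\phi$, $\psi$ and $\psi'$ decay faster than every power. Meyer's wavelet and the $C^1$ Daubechies wavelets qualify [2], [3]. For $\mu=(j,k)\in\mathbb Z^2$ write $\psi_\mu(x)=2^{j/2}\psi(2^jx-k)$ and $x_\mu=k2^{-j}$. Let $g^\circ=\sum_{l\in\mathbb Z}g(\cdot+l)$ denote periodization. The constant $1$ and the functions $\psi^\circ_{j,k}$ with $j\ge0$, $0\le k<2^j$ form an orthonormal basis of $L_2([0,1])$.

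The *cost* of an array $d=(d_\mu)$ is the $p$th power of its Besov quasi-norm:

$$\operatorname{cost}(d)=\Big(\sum_j c_j(d)^{q/p}\Big)^{p/q},\qquad c_j(d)=2^{jp(\alpha+1/2-1/p)}\sum_k|d_{j,k}|^p. \tag{2}$$

We assume throughout that

$$\alpha>0,\quad 1/p\ge\alpha+1/2,\quad 0<q\le p,\quad R>0,\quad 0<C_\ell<1<C_u<\infty, \tag{3}$$

and consider the class

$$\mathcal F=\Big\{f=1+\sum_{j\ge0}\sum_{0\le k<2^j}d_{j,k}\psi^\circ_{j,k}\ :\ \operatorname{cost}(d)\le R^p,\ \ C_\ell\le f\le C_u\Big\}.$$

The minimax risk is $\mathcal R_n=\inf_{\check f}\sup_{f\in\mathcal F}\mathbb E\,H^2(f,\check f)$. The infimum runs over all non-negative, possibly randomized, estimators. Set $\beta=\alpha p$, so that $0<\beta<1$.

The case $1/p=\alpha+1/2$ is called *critical*. There $\beta=1-p/2=2\alpha/(2\alpha+1)$. With Meyer's wavelet, (2) describes the periodic Besov space for every $\alpha$. Periodicity is no restriction in the critical case, because indicators of intervals are pointwise multipliers when $1/p-1<\alpha<1/p$ [4, Sec. 2.8.7]. The critical classes are therefore those of (1).

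### B. Relation to Earlier Rates and Exact Constants

Wavelet thresholding for densities was analyzed in [5]. The rate $n^{-2\alpha/(2\alpha+1)}$, free of logarithms, is attainable by model selection under the strict inequality $1/p<\alpha+1/2$. See Birgé [6], Akakpo [7] and Sart [8], the last two of which use piecewise polynomials. Sart [9] gives Hellinger rates when $\sqrt f$ lies in a Besov ball, and Compton and Li [10] give fast piecewise polynomial algorithms for Hellinger loss.

For $1/p\ge\alpha+1/2$, the order $(\log n/n)^\beta$ can be reached by thresholding, through oracle inequalities such as that of Reynaud-Bouret and Rivoirard [11]. Goldenshluger and Lepski [12] identified the exponent $\alpha p$ for bounded Nikol'skii classes, and [13] contains further lower bounds. We therefore do not claim the order of the risk as new. None of these results gives an exact constant.

The closest work on constants is Gaussian in nature. The density estimation constants of [14] and [15] have the same form as their white noise counterparts. Donoho and Johnstone found the exact risk over sparse $\ell_p$ balls of normal means [16], and Abramovich, Benjamini, Donoho and Johnstone attained it adaptively [17]. A factor periodic in the logarithm of the noise level appears in the white noise theory for $1/p<\alpha+1/2$ [18]. In sparse detection, Poisson counts are known to behave like Gaussian data when their means are much larger than $\log n$, and differently when they are much smaller [19]. To our knowledge, no exact constant was known for the classes (3), even with all parameters given.

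### C. Two Kinds of Hidden Features

The following picture motivates the construction; the proofs do not rely on it. The Besov budget pays for about $n^{1-\beta}$ barely visible features, and each can be hidden among about $n^\beta$ positions. A feature cannot be located if its Kullback–Leibler divergence from the background is below

$$t_n=\beta\,\frac{\log n}{n}.$$

Once located, it can be estimated with error much smaller than $t_n$. The risk thus comes from the features that are missed.

A missed feature much wider than $t_n$ has small amplitude, and Gaussian calculations describe it. One of width comparable to $t_n$ can have amplitude of order one. Its visibility then depends on its whole shape, through Poisson large deviations. Our estimator tests coefficients one at a time at coarse scales and uses likelihood ratios on short windows at fine scales.

Several ingredients are borrowed. The selection rule is a step-up rule in the manner of [20] and [17]. Local Poisson likelihoods are used in [21] and [22]. Screening on one part of a sample and refitting on another appears in [23], and random shifts come from cycle spinning [24]. Expressing a constant as a rescaled extremal problem follows the optimal recovery approach [25]. The lower bound combines a sparse prior, in the spirit of [16], with the change of measure behind strong converses in channel coding [26].

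## II. Multiscale Screening and Refitting

Let $\tau=\log n/n$. Let $\tau_0\in[\tau,2\tau)$ and $w\in[\log\log n,\,2\log\log n)$ be integer powers of two. Define two levels and a window length by

$$2^{-J}=w\tau_0,\qquad 2^{-J'}=\tau_0/w,\qquad L=w^6\tau_0. \tag{4}$$

For the finitely many $n$ with $n<16$ or $L>1$, set $\hat f=1$. Otherwise split the sample into parts of sizes $n_1=n-n_2$ and $n_2=\lceil n/w\rceil$. Write $\mathbb P_1$ and $\mathbb P_2$ for averages over the two parts.

Draw $U$ uniformly from $[0,L)$. The *windows* are the intervals $B=U+[iL,(i+1)L)$, $0\le i<1/L$, read modulo one. Cut each window into $w^7$ *bins* of length $2^{-J'}$. Let $\tilde f$ be the histogram density of the first part on these bins, and let $\tilde v_B$ be its mean on $B$.

An *item* is either a window or a *coarse index* $\mu=(j,k)$ with $0\le j<J$ and $0\le k<2^j$. There are at most $n$ items. Their scores are

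$$T_\mu=\frac{(\mathbb P_1\psi_\mu^\circ)^2}{2\,\mathbb P_1[(\psi_\mu^\circ)^2]},\qquad T_B=\int_B\mathsf k(\tilde f,\tilde v_B), \tag{5}$$

with $0/0=0$ and $\mathsf k(0,0)=0$. Rank all scores together, $T_{(1)}\ge T_{(2)}\ge\cdots$, and put

$$\theta(m)=\frac{\log(n/m)}{n}+w^{-1/4}\tau,\qquad \hat m=\max\{m:T_{(m)}\ge\theta(m)\}, \tag{6}$$

with $\hat m=0$ if no $m$ qualifies. The first $\hat m$ items are *selected*.

Let $\hat\Lambda$ contain the selected coarse indices, together with all $\mu$ such that $J\le j<J'$ and $x_\mu$ lies in a selected window. The estimator is

$$\hat g=1+\sum_{\mu\in\hat\Lambda}(\mathbb P_2\psi^\circ_\mu)\,\psi_\mu^\circ,\qquad \hat f=\frac{\hat g_+}{\int\hat g_+}. \tag{7}$$

It is a probability density, and its construction uses none of the parameters in (3).

## III. Error Analysis

### A. The Exact Minimax Risk

The constant is determined by a single feature on a flat background.

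**Definition 1** *A* profile *consists of a number $v\in[C_\ell,C_u]$ and a square summable array $d$ on $\mathbb Z^2$ such that:*

- *$0<\operatorname{cost}(d)<\infty$;*
- *$d$ is supported in $\{\mu:j\ge j_0,\ |x_\mu|\le x_0\}$ for some $j_0\in\mathbb Z$ and $x_0<\infty$;*
- *the function $u=v+\sum_\mu d_\mu\psi_\mu$ satisfies $C_\ell\le u\le C_u$ almost everywhere on $\mathbb R$.*

*For $t>0$, let*

$$\Phi(t)=\sup\left\{\frac{H^2(u,v)}{\operatorname{cost}(d)}\ :\ (v,d)\text{ is a profile and }K(u,v)\le t\right\}. \tag{8}$$

Appendix I shows that $t^{-\beta}\Phi(t)$ is a positive, continuous function of $\log_2t$ with period one.

**Theorem 1** *Let $\hat f$ be the estimator (7). For every choice of parameters satisfying (3), as $n\to\infty$,*

$$\sup_{f\in\mathcal F}\mathbb E\,H^2(f,\hat f)\ \sim\ \mathcal R_n\ \sim\ R^p\,\Phi\!\left(\beta\,\frac{\log n}{n}\right). \tag{9}$$

Here $\sim$ means that the ratio tends to one. The upper bound is proved in Appendix II and the lower bound in Appendix III.

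**Remark 1** On the classes of (1), the risk in (9) is of order $(\log n/n)^{2\alpha/(2\alpha+1)}$. No estimator improves on it by a constant factor, even one that is told $\alpha,p,q,R,C_\ell$ and $C_u$. With Meyer's wavelet, the adaptation covers all degrees of Besov smoothness, as in [1].

**Remark 2** The randomization can be removed. Since $H^2(f,\cdot)$ is convex, the average of $\hat f$ over $U$ also satisfies (9).

### B. The Constant in the Critical Case

Define

$$\Phi_G(t)=\tfrac12(2C_\ell)^{-p/2}\,t^\beta. \tag{10}$$

This is the value suggested by the normal means formula of [16], with noise variance $C_\ell/n$ and squared error divided by $4C_\ell$.

**Theorem 2** *Assume (3) with $1/p=\alpha+1/2$.*

*(a) For all $\alpha$, $\Phi_G\le\Phi\le2^\beta\Phi_G$.*

*(b) If $\alpha\le3/2$, then $\Phi=\Phi_G$.*

*(c) There is $\alpha_0=\alpha_0(\psi,C_\ell,C_u)$ such that the following holds for all $\alpha\ge\alpha_0$ and $q\le p$. We have $\Phi(t)>\Phi_G(t)$ for some $t$. If also $C_u\le2C_\ell$, then $t^{-\beta}\Phi(t)$ is not constant.*

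The proof is in Appendix IV. The sequence $\log_2t_n$ diverges and its increments tend to zero, so every point of the circle is a limit point of it modulo one. Theorems 1 and 2 therefore give the following.

**Corollary 1** *Assume (3) with $1/p=\alpha+1/2$. If $\alpha\le3/2$, then for every $\psi$, $q$ and $C_u$,*

$$\mathcal R_n\sim\frac12\left(\frac{R^2}{2C_\ell}\right)^{\frac1{2\alpha+1}}\left(\frac{2\alpha}{2\alpha+1}\cdot\frac{\log n}{n}\right)^{\frac{2\alpha}{2\alpha+1}}. \tag{11}$$

*If $\alpha\ge\alpha_0$, then (11) is false. If in addition $C_u\le2C_\ell$, the sequence $(n/\log n)^{2\alpha/(2\alpha+1)}\mathcal R_n$ has no limit.*

Thus the periodic factor in (9) cannot in general be replaced by a number.

### C. Poisson Intensity Estimation

Suppose that we observe a Poisson process with intensity $If$, where $f\in\mathcal F$ and $I>0$. Let $n$ be the number of events. Compute $\hat f$ from their locations and estimate the intensity by $n\hat f$.

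**Corollary 2** *Under (3), as $I\to\infty$,*

$$\sup_{f\in\mathcal F}\mathbb E\,H^2(If,n\hat f)\ \sim\ \inf_{\check g}\sup_{f\in\mathcal F}\mathbb E\,H^2(If,\check g)\ \sim\ I\,R^p\,\Phi\!\left(\beta\,\frac{\log I}{I}\right),$$

*where the non-negative estimators $\check g$ may depend on $I$.*

The proof is in Appendix V.

## IV. Computational Complexity

Count an evaluation of a periodized wavelet or a logarithm as one operation. There are $O(\log n)$ levels below $J'$, and $O(n)$ coefficients and bins. If $\psi$ has compact support, each observation affects a bounded number of coefficients per level. The scores, their ranking and the coefficients of $\hat g$ then take $O(n\log n)$ operations. With Meyer's wavelet, direct evaluation takes $O(n^2)$ operations. The normalization in (7) requires one further univariate integral. The extremal problem (8) never has to be solved.

## V. Conclusions and Open Problems

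The minimax Hellinger risk on the classes of [1, Theorem 1] is governed by the features that cause the most loss per unit of cost while remaining impossible to locate. Adaptation to the parameters of the class is free, even at the level of the constant.

The results are asymptotic. The tuning in (4) was chosen to keep the proof short, and the remainder terms decay very slowly, so we make no claim about moderate sample sizes. Our estimator also differs from that of [1], whose exact risk we have not determined. Other open questions are the smallest $\alpha$ at which (11) fails for a given wavelet, and the constant when $q>p$.

## Appendix I
## Properties of the Extremal Problem

In the appendices, $a=C_\ell$, $b=C_u$ and $\gamma=1-p/2-\beta\ge0$. Thus $c_j(d)=2^{-j\gamma}\sum_k|d_{j,k}|^p$, and the critical case is $\gamma=0$. Constants $C$ and $o(\cdot)$ terms may depend on $\psi$ and the parameters (3). They are uniform over $f\in\mathcal F$.

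We record three elementary facts. First,

$$\mathsf h(x,y)=(x-y)^2\,\mathsf h_0(x,y),\qquad \mathsf k(x,y)=(x-y)^2\,\mathsf k_0(x,y), \tag{12}$$

where $\mathsf h_0=(\sqrt x+\sqrt y)^{-2}$ and $\mathsf k_0=\int_0^1(1-s)(y+s(x-y))^{-1}ds$. Both are smooth and positive on $(0,\infty)^2$, with $\mathsf h_0(y,y)=1/(4y)$ and $\mathsf k_0(y,y)=1/(2y)$.

Second, since $q/p\le1$, the reverse Minkowski inequality gives

$$\operatorname{cost}(d+d')\ge\operatorname{cost}(d)+\operatorname{cost}(d')\quad\text{for disjointly supported }d,d'. \tag{13}$$

Likewise $\sum_jc_j(d)\le\operatorname{cost}(d)$.

Third, the coefficients of a bounded function satisfy $|d_{j,k}|\le C2^{-j/2}$. For $s>0$ and $s_j=\min(s,2^{-j})$, this gives $\min(d_{j,k}^2,s)\le C|d_{j,k}|^ps_j^{1-p/2}$. Hence

$$\sum_k\min(d_{j,k}^2,s)\le C\,s_j^\beta\,(2^js_j)^\gamma\,c_j(d)\le C\,s_j^\beta\,c_j(d). \tag{14}$$

**Lemma 1** *(a) $\Phi$ is non-decreasing, $0<\Phi<\infty$, and $\Phi(2t)=2^\beta\Phi(t)$.*

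*(b) There are $C$ and $\epsilon_0>0$ with the following property. Let $t>0$ and $0<\epsilon\le\epsilon_0$. Suppose that $(v,d)$ satisfies Definition 1 with $[a-\epsilon,b+\epsilon]$ in place of $[a,b]$, and that $K(u,v)\le(1+\epsilon)t$. Then*

$$H^2(u,v)\le(1+C\epsilon)\,\Phi(t)\operatorname{cost}(d).$$

*In particular $\Phi((1+\epsilon)t)\le(1+C\epsilon)\Phi(t)$, so $\Phi$ is continuous.*

*(c) If $\gamma=0$, then $\Phi\ge\Phi_G$.*

**Proof of Lemma 1** (a) Monotonicity is clear. Replacing $u(x)$ by $u(2x)$ is a bijection of profiles that halves $H^2$ and $K$ and multiplies the cost by $2^{\beta-1}$. This proves the scaling relation. A small multiple of $\psi$ on the background $v=1$ shows that $\Phi>0$. If $K(u,v)\le t$, then $\|d\|_2^2\le Ct$ by (12). Applying (14) with $s=Ct$ gives $H^2(u,v)\le C\|d\|_2^2\le Ct^\beta\operatorname{cost}(d)$.

(b) Apply the map $y\mapsto1+\lambda_1(y-1)$ to $u$ and $v$, with $\lambda_1=1-C_1\epsilon$. Since $a<1<b$, a suitable $C_1$ puts the images $u',v'$ in $[a,b]$. By (12), $K(u',v')\le(1+C_2\epsilon)t$.

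Now let $u''=v'+\lambda_2(u'-v')$ with $\lambda_2=(1+C_2\epsilon)^{-1}$. Convexity gives $K(u'',v')\le t$. The array of $u''$ is $\lambda_1\lambda_2d$, whose cost is at most that of $d$. Finally, $H^2(u'',v')\ge(1-C\epsilon)H^2(u,v)$ by (12).

(c) Take $v\in(a,b)$ and $u=v+z\psi_{j,0}$ with $0<z^2<2vt$. As $j\to-\infty$, this is eventually a profile of cost $|z|^p$, with $K\to z^2/(2v)$ and $H^2\to z^2/(4v)$. Let $z^2\uparrow2vt$ and then $v\downarrow a$. ■

## Appendix II
## Proof of the Upper Bound in Theorem 1

Write $t=t_n=\beta\tau$, $\rho=\tau^\beta$ and $N=\rho/\tau$. By Lemma 1, $\Phi(t)$ is of order $\rho$. Every fixed power of $w$ is $o(\log n)$. Fix a small $\delta>0$, on which the $o(\cdot)$ terms may depend, and take $n$ large.

The proof has five steps. The first collects regularity estimates and the second analyzes the selection rule. The third controls window boundaries. The fourth reduces the risk to the loss from missed features, and the fifth bounds that loss by $\Phi$.

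### A. Regularity Estimates

Let $f\in\mathcal F$. By (14),

$$\sum_kd_{j,k}^2\le C2^{-j\beta},\qquad\sum_\mu\min(d_\mu^2,s)\le Cs^\beta. \tag{15}$$

Extend $f$ periodically, and extend $d_{j,k}$ to $k\in\mathbb Z$ with period $2^j$. Norms of periodic functions are taken over one period. The Cauchy–Schwarz inequality and (15) give

$$\Big\|\sum_{k\in\mathbb Z}|d_{j,k}|\,2^{j/2}(1+|2^j\cdot-k|)^{-2}\Big\|_2\le C2^{-j\beta/2}. \tag{16}$$

So the level-$j$ part $f_j$ of $f$ satisfies $\|f_j\|_2+2^{-j}\|f_j'\|_2\le C2^{-j\beta/2}$. It follows that

$$\|f(\cdot+h)-f\|_2\le C\sum_{j\ge0}\min(1,2^j|h|)\,2^{-j\beta/2}\le C|h|^{\beta/2}. \tag{17}$$

In particular, replacing $f$ by its means on a partition into arcs of length $h$ incurs squared $L_2$ error at most $Ch^\beta$.

Put $\sigma_\mu^2=\int_0^1f(\psi^\circ_\mu)^2\in[a,b]$. The next lemma shows that the coarse wavelets stay nearly orthogonal under the weights $f$ and $1/f$.

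**Lemma 2** *If $s\in\{1,-1\}$ and $|z_\mu|\le1$ for all coarse $\mu$, then*

$$\Big\|\sum_{\mu\text{ coarse}}z_\mu\psi_\mu^\circ\big[(\sqrt f/\sigma_\mu)^s-1\big]\Big\|_2^2\le C2^{J(1-\beta)}=o(N).$$

**Proof of Lemma 2** Use distance on the circle and let $E_\mu(x)=(1+2^j|x-x_\mu|)^{-6}$. Then

$$|\psi^\circ_\mu|\le C2^{j/2}E_\mu,\qquad\sum_kE_\mu\le C,\qquad\sum_kE_\mu(x)E_\mu(y)\le C(1+2^j|x-y|)^{-3}.$$

The bracket in the lemma is at most $C|f-\sigma_\mu^2|$ in absolute value. By Jensen's inequality,

$$(f(x)-\sigma_\mu^2)^2\le C2^j\int E_\mu(y)(f(x)-f(y))^2dy.$$

By Cauchy–Schwarz and (17), the terms of level $j$ have a sum whose squared norm is at most

$$C4^j\iint(1+2^j|x-y|)^{-3}(f(x)-f(y))^2\,dx\,dy\le C2^{j(1-\beta)}.$$

Sum the norms over $j<J$, and note that $2^{J(1-\beta)}\le w^{-(1-\beta)}N$. ■

### B. The Selection Rule

Let $\bar f$ equal the mean of $f$ on each bin, and let $v_B$ be the mean of $f$ on the window $B$. The population scores are

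$$\kappa_\mu=\frac{d_\mu^2}{2\sigma_\mu^2},\qquad\kappa_B=\int_B\mathsf k(\bar f,v_B).$$

Call an item $\iota$ *large* if $\kappa_\iota>(1+\delta)t$.

**Lemma 3** *We have $\mathbb E\,\hat m\le Cw^{12}N$, and*

$$\mathbb E\sum_{\iota\text{ large and not selected}}\kappa_\iota=o(\rho).$$

**Proof of Lemma 3** Condition on $U$; all bounds are uniform in it. Call an item *active* if $\kappa_\iota>w^{-5}\tau$. By (15) and (17),

$$\sum_\mu\min(\kappa_\mu,\tau)\le C\rho,\qquad\sum_B\kappa_B\le CL^\beta\le Cw^6\rho.$$

Hence at most $Cw^{11}N$ items are active.

For coarse $\mu$, both the supremum and the variance of $(\psi_\mu^\circ)^2$ are at most $C/(w\tau)$. By Bernstein's inequality and a union bound, the event

$$\Omega=\big\{\,|\mathbb P_1[(\psi_\mu^\circ)^2]/\sigma_\mu^2-1|\le Cw^{-1/2}\text{ for all coarse }\mu\,\big\}$$

has probability at least $1-n^{-2}$ for a suitable $C$.

*Number of selections.* Fix $m$ with $w^{12}N\le m\le n$. Put $r=\lceil m/3\rceil$ and $\theta=\theta(m)\in[w^{-1/4}\tau,2\tau]$. If $\hat m=m$, then some $r$ inactive items of the same kind all have scores at least $\theta$. We claim that, for any fixed set of $r$ inactive items of the same kind,

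$$\Pr(\Omega,\text{ all }r\text{ scores}\ge\theta)\le Cn\exp\{-r(n\theta-Cw^{-1/2}\log n)\}. \tag{18}$$

Suppose first that the items are coarse indices. On the event in (18), each satisfies

$$|\mathbb P_1\psi_\mu^\circ-d_\mu|/\sigma_\mu\ge y:=\sqrt{2\theta}-Cw^{-1/2}\sqrt\tau>0.$$

So for one of the $2^r$ choices of signs, the function $g=\sum\pm\psi_\mu^\circ/\sigma_\mu$ satisfies $\mathbb P_1g-\int gf\ge ry$. Lemma 2 gives

$$\int g^2f\le(\sqrt r+C\sqrt N)^2\le r(1+C/w).$$

Also $y\|g\|_\infty\le C\sqrt{\tau2^J}\le Cw^{-1/2}$. Bernstein's inequality bounds the probability by $2^r\exp\{-n_1ry^2/(2+Cw^{-1/2})\}$, which implies (18).

Suppose next that the items are windows. On $B$ put $\lambda=\log(\bar f/v_B)$, and let $Z_B=\int_B\mathsf k(\tilde f,\bar f)$. Since $\tilde v_B$ minimizes $v\mapsto\int_B\mathsf k(\tilde f,v)$,

$$T_B\le\int_B\mathsf k(\tilde f,v_B)=Z_B+\kappa_B+\int_B(\tilde f-\bar f)\lambda.$$

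We have $\int_B\lambda^2\le C\kappa_B\le Cw^{-5}\tau$. As $\lambda$ is constant on bins of length at least $\tau/w$, this gives $|\lambda|\le Cw^{-2}$. Apply the Fenchel inequality $(x-y)z\le\mathsf k(x,y)+y(e^z-1-z)$ with $z=w\lambda$. The result is $T_B\le(1+1/w)Z_B+C\tau/w$. Thus $T_B\ge\theta$ forces $Z_B\ge\theta-C\tau/w$.

Now $n_1Z_B=\sum_i\mathsf k(Y_i,\mathbb EY_i)$, where the $Y_i$ are the bin counts in $B$. For a Poisson variable $Y$, Chernoff's bound gives $\Pr(\mathsf k(Y,\mathbb EY)\ge x)\le2e^{-x}$, and hence $\mathbb E\exp\{(1-1/w)\mathsf k(Y,\mathbb EY)\}\le2w$. The vector of all bin counts has the law of independent Poisson variables conditioned on their sum being $n_1$, an event of probability at least $1/(e\sqrt{n_1})$. So the probability in (18) is at most

$$e\sqrt n\,(2w)^{rw^7}\exp\{-(1-1/w)\,n_1r\,(\theta-C\tau/w)\}.$$

This proves (18), because $w^7\log(2w)=o(w^{-1/2}\log n)$.

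There are at most $(3en/m)^r$ sets of $r$ items. By (6) and (18),

$$\Pr(\Omega,\ \hat m=m)\le Cn\exp\{-\tfrac12rw^{-1/4}\log n\}\le n^{-3},$$

since $r\ge N/3$. Summing over $m$ gives $\Pr(\hat m\ge w^{12}N)\le2n^{-2}$, and the first assertion follows.

*Missed items.* Define $\eta$ by $(1-\eta)(1+\delta)=1+\delta/2$. Every large item satisfies

$$\Pr(\Omega,\ T_\iota<(1-\eta)\kappa_\iota)\le C_\delta/(n\kappa_\iota). \tag{19}$$

For a coarse index, the event forces $|\mathbb P_1\psi_\mu^\circ-d_\mu|\ge\eta|d_\mu|/4$, so (19) is Chebyshev's inequality. For a window, with $\lambda=\log(\bar f/v_B)$ as before,

$$T_B-\mathbb P_1(\lambda1_B)=\int_B\mathsf k(\tilde f,\tilde v_B\bar f/v_B)\ge0.$$

The variable $\mathbb P_1(\lambda1_B)$ has mean $\kappa_B$ and variance at most $C\kappa_B/n$. Chebyshev's inequality again gives (19).

Large items are active, and $\sum_\iota\kappa_\iota\le C$. So the large items with $T_\iota<(1-\eta)\kappa_\iota$ contribute at most $C_\delta w^{11}N/n+Cn^{-2}=o(\rho)$ in expectation.

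Any other large item has $T_\iota\ge(1+\delta/2)t$ and $\kappa_\iota\le2T_\iota$. If it is not selected and has rank $m$, then $T_\iota<\theta(m)\le2\tau$. Since $\theta$ is decreasing and $\theta(N/\log n)=(1+o(1))t$, its rank is below $N/\log n$. These items contribute at most $4\tau N/\log n=o(\rho)$. ■

### C. Window Boundaries

Write $f=P+Q$ with $P=1+\sum_{j<J}f_j$. Expanding $P$ in the scaling functions of level $J$ shows that $\|P\|_\infty\le C$.

Regard each window $B=[z,z+L)$ as an interval of $\mathbb R$. Let $d_B$ be the restriction of the periodic array $d$ to $\{j\ge J,\ x_\mu\in B\}$. Define functions on $\mathbb R$ by

$$Q_B=\sum_{j\ge J,\ x_\mu\in B}d_\mu\psi_\mu,\qquad\Delta_B=Q1_B-Q_B,$$

$$S(x)=\sum_{j\ge J}\sum_{k\in\mathbb Z}|d_{j,k}|\,2^{j/2}(1+|2^jx-k|)^{-2}.$$

By (16), $\|S\|_2^2\le Cw\rho$. In particular the wavelet series above converge absolutely almost everywhere. Put $S_B=S(z)+S(z+L)$ and $D=w\tau\sum_BS_B^2$. Averaging over $U$ gives

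$$\mathbb E\sum_BS_B^2\le4\|S\|_2^2/L\le Cw^{-5}N,\qquad\mathbb ED\le Cw^{-4}\rho. \tag{20}$$

An index $\mu$ contributes to $\Delta_B(x)$ only if an endpoint $z'$ of $B$ lies between $x$ and $x_\mu$. In that case

$$|\psi_\mu(x)|\le C2^{j/2}(1+2^j|z'-x_\mu|)^{-2}(1+2^J|x-z'|)^{-2}.$$

Therefore $|\Delta_B(x)|\le C\sum_{z'\in\{z,z+L\}}S(z')(1+2^J|x-z'|)^{-2}$. This yields

$$\|\Delta_B\|_\infty\le CS_B,\qquad\|\Delta_B\|_1\le Cw\tau S_B,\qquad\sum_B\|\Delta_B\|_2^2+\Big\|\sum_B|\Delta_B|^\circ\Big\|_2^2\le CD. \tag{21}$$

The last bound uses Cauchy–Schwarz and the spacing $L\ge2^{-J}$ of the endpoints.

Let $g$ be a linear combination of $1$ and the coarse $\psi_\mu^\circ$. The series for $Q_B$ converges in $L_1(\mathbb R)$, since $\sum_{0\le k<2^j}|d_{j,k}|2^{-j/2}\le C2^{-j\beta/2}$. Orthogonality gives $\int_{\mathbb R}gQ_B=0$, so

$$\int_BgQ=\int_{\mathbb R}g\,\Delta_B. \tag{22}$$

Let $r_B=\int_B(f-\bar f)^2$. By (17), $\sum_Br_B\le Cw^{-\beta}\rho$. Write $Q^2=Q(f-v_B)-Q(P-v_B)$, and apply (21) and (22) to the second term. For every window, this gives

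$$\int_BQ^2\le\int_B(f-v_B)^2+Cw\tau S_B\le C\kappa_B+r_B+Cw\tau S_B. \tag{23}$$

Set $\epsilon=w^{-(1-\beta)/4}$. Call $B$ *good* if

$$S_B\le w^{-2},\qquad r_B\le w^{-\beta/2}\tau,\qquad\operatorname{osc}_BP\le\epsilon,$$

where $\operatorname{osc}_B$ is the supremum minus the infimum on $B$.

The expected number of windows that are not good is $o(N)$. For the first two conditions this follows from (20) and the bound on $\sum r_B$. For the third, the inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ gives $(\operatorname{osc}_Bf_j)^2\le4\int_B|f_jf_j'|$. Hence $\sum_B(\operatorname{osc}_Bf_j)^2\le C2^{j(1-\beta)}$. Minkowski's inequality now gives

$$\sum_B(\operatorname{osc}_BP)^2\le C2^{J(1-\beta)}\le C\epsilon^4N,$$

so at most $C\epsilon^2N$ windows fail the third condition.

### D. Reduction to the Missed Features

Let $\Lambda$ be the set of coarse indices that are neither selected nor large. Let $\mathcal B$ be the set of good windows that are neither selected nor large, and let $A$ be their union modulo one. Define

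$$G=\sum_{\mu\in\Lambda}d_\mu\psi_\mu^\circ,\qquad g_0=f-G-Q1_A.$$

We claim that

$$\mathbb E\|\hat g-g_0\|_2^2=o(\rho). \tag{24}$$

Up to signs, $\hat g-g_0$ is the sum of the following five terms.

- *Refitting error.* Since $|\hat\Lambda|\le w^7\hat m$ and the second part of the sample is independent of $\hat\Lambda$, its expected squared norm is at most $bw^7\mathbb E\hat m/n_2\le Cw^{20}\rho/\log n$.
- *Levels $j\ge J'$ in selected windows.* By (15), the squared norm is at most $Cw^{-\beta}\rho$.
- *Large coarse indices that are not selected.* The expected squared norm is $o(\rho)$ by Lemma 3.
- *The sum of $\Delta_B^\circ$ over unselected windows.* Its expected squared norm is $o(\rho)$ by (20) and (21).
- *The restriction of $Q$ to unselected windows outside $\mathcal B$.* By (23), each such window contributes at most $C(\kappa_B+\tau)+r_B+C\tau w^2S_B^2$. The last two terms have expected total $o(\rho)$. If $B$ is large, then $\kappa_B+\tau\le C\kappa_B$ and Lemma 3 applies. Otherwise $\kappa_B+\tau\le C\tau$ and $B$ is not good, and the expected number of these windows is $o(N)$.

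This proves (24).

### E. Loss from the Missed Features

*Fine scales.* Fix $B\in\mathcal B$, and put $v=v_B$ and $u=v+Q_B$. By (21) and (22) with $g=1$, the mean of $Q$ on $B$ is $O(w^{-7})$. Hence $|P-v|\le2\epsilon$ on $B$. Since $v+Q=f-(P-v)$ on $B$, the functions $v+Q1_B$ and $u=v+Q1_B-\Delta_B$ take values in $[a-C\epsilon,b+C\epsilon]$.

By (23), $\int_BQ^2\le C\tau$. Also

$$\int_B\mathsf k(f,v)=\kappa_B+\int_B\mathsf k(f,\bar f)\le(1+\delta)t+o(\tau).$$

Convexity of $\mathsf k(\cdot,v)$ gives, on $B$,

$$\mathsf k(v+Q,v)\le\mathsf k(f,v)-(P-v)\log(1+Q/v)\le\mathsf k(f,v)-\frac{(P-v)Q}{v}+C\epsilon Q^2.$$

By (21) and (22), the middle term has integral $O(\tau/w)$ over $B$. Replacing $v+Q1_B$ by $u$ changes $K(\cdot,v)$ by at most $C\|\Delta_B\|_1=O(\tau/w)$. Thus $K(u,v)\le(1+2\delta)t$, and Lemma 1(b) gives

$$H^2(u,v)\le(1+C\delta)\,\Phi(t)\operatorname{cost}(d_B).$$

This also holds trivially when $d_B=0$. By (12),

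$$\int_B\mathsf h(f,P)\le(1+C\epsilon)H^2(v+Q1_B,v)\le(1+C\epsilon)\big(H(u,v)+C\|\Delta_B\|_2\big)^2.$$

Summing over $\mathcal B$ and using (21), we obtain

$$\int_A\mathsf h(f,P)\le(1+C\delta)\,\Phi(t)\sum_{B\in\mathcal B}\operatorname{cost}(d_B)+C_\delta D. \tag{25}$$

In particular $\mathbb E\int_AQ^2\le C\rho$, by (12), (13) and (20).

*Coarse scales.* On $\Lambda$ we have $|d_\mu|\le C\sqrt\tau$. Hence $\|G\|_\infty\le C\sqrt{\tau2^J}\le\epsilon$, and $\|G\|_2^2\le C\rho$ by (15). Lemma 2 with $s=-1$ shows that $G/\sqrt f$ is within $o(\sqrt\rho)$ of $\sum_\Lambda(d_\mu/\sigma_\mu)\psi_\mu^\circ$ in $L_2$. Therefore

$$\int\frac{G^2}{4f}=\frac12\sum_{\mu\in\Lambda}\kappa_\mu+o(\rho).$$

If $\gamma>0$, the first bound in (14) shows that this sum is $O(w^{-\gamma}\rho)$. If $\gamma=0$, then for $\mu\in\Lambda$,

$$\tfrac12\kappa_\mu=\tfrac12\kappa_\mu^\beta\,\kappa_\mu^{p/2}\le(1+\delta)\Phi_G(t)\,|d_\mu|^p,$$

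and Lemma 1(c) applies. Writing $d_\Lambda$ for the restriction of $d$ to $\Lambda$, we have in both cases

$$\int\frac{G^2}{4f}\le(1+\delta)\,\Phi(t)\operatorname{cost}(d_\Lambda)+o(\rho). \tag{26}$$

*Interaction.* Off $A$ we have $g_0=f-G$, so $\mathsf h(f,g_0)=G^2/(4f)+O(\epsilon G^2)$. On $B\in\mathcal B$ we have $g_0=P-G$ and

$$\sqrt f-\sqrt P=\frac{Q}{2\sqrt{v_B}}+O(Q^2+\epsilon|Q|),\qquad\sqrt P-\sqrt{g_0}=\frac{G}{2\sqrt{v_B}}+O(\epsilon|G|).$$

Since $|G|\le\epsilon$ and $|f-v_B|\le|Q|+2\epsilon$, it follows that

$$\mathsf h(f,g_0)\le\mathsf h(f,P)+\frac{G^2}{4f}+\frac{QG}{2v_B}+C\epsilon(Q^2+G^2).$$

By (21) and (22), $\sum_B|\int_BQG|\le C\|G\|_2\sqrt D$, which has expectation $o(\rho)$.

The arrays $d_\Lambda$ and $d_B$, $B\in\mathcal B$, use disjoint sets of coefficients of $f$. By (13), their costs add up to at most $R^p$. Combining (25) and (26) gives

$$\mathbb E\,H^2(f,g_0)\le(1+C\delta)R^p\Phi(t)+o(\rho). \tag{27}$$

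To finish, note that $g_0\ge a/2$, so $H(g_0,\hat g_+)\le C\|\hat g-g_0\|_2$. Since $\int\hat g_+\ge1$, the function $\sqrt{\hat f}$ is the projection of $\sqrt{\hat g_+}$ onto the unit ball of $L_2$. That ball contains $\sqrt f$, so $H(f,\hat f)\le H(f,\hat g_+)$. By (24), (27) and the triangle inequality, (27) also holds with $\hat f$ in place of $g_0$. Let $n\to\infty$ and then $\delta\to0$. ■

## Appendix III
## Proof of the Lower Bound in Theorem 1

Write $t_n=\xi s_n$, where $\xi=\xi_n$ is a power of two and $s_n\in[1,2)$. It suffices to consider subsequences along which $s_n\to s$. By Lemma 1, we must show that $\liminf\xi^{-\beta}\mathcal R_n\ge R^p\Phi(s)$.

Fix a profile $(v,d)$ with $K(u,v)<s$ whose values lie in a compact subset of $(a,b)$. The two contractions in the proof of Lemma 1(b) show that such profiles approach the supremum $\Phi(s)$. Let $\eta\in(0,1)$ be any number so small that $u$, $v$ and $1$ lie in $[a+2\eta,b-2\eta]$. Constants may now depend on the profile and on $\eta$.

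Put $e=u-v$. At each level $j\ge j_0$ the array $d$ has at most $C2^j$ non-zero entries. These satisfy $|d_\mu|\le C2^{-j/2}$, and $\sum_kd_{j,k}^2\le C2^{-j\beta}$ by (14). So the series for $e$ converges in $L_1$, and $\int e=0$. For $|x|\ge2x_0+1$, level $j$ contributes at most $C2^j(2^j|x|)^{-2}$ to $|e(x)|$. Hence $|e(x)|\le C(1+|x|)^{-2}$.

*The background.* Let $f_0$ equal $v$ on $[0,\ell)$ and $(1-\ell v)/(1-\ell)$ on $[\ell,1)$. For small $\ell$, this is a density with values in $[a+\eta,b-\eta]$. It has at most two jumps on the circle. Since $\psi$ has integral zero and decays rapidly, the coefficients of $f_0$ satisfy $c_j\le C2^{-jp/2}$ uniformly in small $\ell$. Each $c_j$ tends to zero with $\ell$, so the cost of $f_0$ does too.

The function $\operatorname{cost}^{\min(1,q)/p}$ is subadditive. We can therefore fix $\ell$ so small that adding to $f_0$ any array of cost at most $(1-\eta)R^p$ gives total cost at most $R^p$.

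*The prior.* Let $W$ be a power of two of order $\log n$. The *cells* are the intervals $[iW\xi,(i+1)W\xi)$ contained in $[0,\ell)$. For the cell $C_y$ with center $y$, let $e_y$ be the periodization of $e((\cdot-y)/\xi)$. For large $n$, $2^{j_0}y/\xi$ is an integer. The coefficient array of $e_y$ is then a rescaled and shifted copy of $d$, located inside $C_y$. A sum of $m$ copies in distinct cells has cost exactly $m\xi^{1-\beta}\operatorname{cost}(d)$. Take

$$m=\big\lfloor(1-\eta)R^p\xi^{\beta-1}/\operatorname{cost}(d)\big\rfloor.$$

Form $m$ disjoint *blocks* of $M$ cells each, with $M$ as large as possible. Then

$$\log M=(\beta+o(1))\log n=(s+o(1))\,n\xi. \tag{28}$$

Choose one center $y_i$ uniformly in each block, independently, and let $f=f_0+\sum_ie_{y_i}$. At any point, the copies centered in other cells and all periodic translates contribute $O(W^{-2})$ in total. Thus $a\le f\le b$ for large $n$, and $f\in\mathcal F$.

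*One block.* Fix a block and reveal the centers in all other blocks. Then $f=g+e_y$, where $y$ is uniform over $M$ values and $g$ is a known density. We have $a\le g\le b$, and $g=v+O(W^{-2})$ on the block. Moreover $e_y^2$ has integral $o(\xi)$ outside $C_y$. Put $\Gamma=\xi H^2(u,v)$. By (12), uniformly in all the centers,

$$K(g+e_y,g)\sim\xi K(u,v),\qquad H^2(g+e_y,g)\sim\int_{C_y}\mathsf h(g+e_y,g)\sim\Gamma. \tag{29}$$

Choose $s'$ with $K(u,v)<s'<s$. Under $g+e_y$, the log likelihood ratio of the sample against $g$ has mean $(K(u,v)+o(1))n\xi$ and variance $O(n\xi)$. As $n\xi\to\infty$, it exceeds $s'n\xi$ with probability $o(1)$. Let $\mathcal Y$ be any data-dependent list of at most $9\eta^{-2}$ centers. Changing measure and using (28),

$$\frac1M\sum_y\Pr\nolimits_{g+e_y}(y\in\mathcal Y)\le o(1)+\frac{e^{s'n\xi}}{M}\,\mathbb E_g|\mathcal Y|=o(1). \tag{30}$$

Given an estimator $\check f$, define a list as follows. If the integral of $\mathsf h(\check f,g)$ over the block exceeds $9\Gamma$, let $\mathcal Y$ be empty. Otherwise let $\mathcal Y$ contain the centers $y'$ of the block with $\int_{C_{y'}}\mathsf h(\check f,g)\ge\eta^2\Gamma$. The list has at most $9\eta^{-2}$ members.

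Suppose that $y\notin\mathcal Y$. By (29) and the triangle inequality, the loss on the block is at least $(2-o(1))^2\Gamma$ in the first case and at least $(1-\eta-o(1))^2\Gamma$ in the second. By (30), $y\notin\mathcal Y$ with probability $1-o(1)$. Summing over the blocks gives

$$\mathcal R_n\ge(1-o(1))(1-\eta)^2m\Gamma=(1-o(1))(1-\eta)^3R^p\xi^\beta\,\frac{H^2(u,v)}{\operatorname{cost}(d)}.$$

Let $\eta\to0$ and take the supremum over profiles. ■

## Appendix IV
## Proof of Theorem 2

Here $\gamma=0$, so $\|d\|_2^p\le\sum|d_\mu|^p\le\operatorname{cost}(d)$.

We first compare $\mathsf h$ with $\mathsf k$. Let $\omega(r)=\mathsf k(r^2,1)/(2\mathsf h(r^2,1))$, with $\omega(1)=1$. The function $r\mapsto\mathsf k(r^2,1)$ and its derivative vanish at $1$, and its second derivative is $4+4\log r$. Hence $\omega(r)\ge1$ for $r\ge1$. For $r=1-y\in(0,1)$, integrating the logarithmic series gives

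$$\omega(r)=1-\sum_{i\ge1}\frac{2y^i}{i(i+1)(i+2)}\ge1-\frac y3-\frac{y^2}6. \tag{31}$$

By homogeneity, $\mathsf h\le\mathsf k$ always, and $\mathsf h(x,x')\le0.6\,\mathsf k(x,x')$ when $x\ge x'/2$.

**Part (a).** The lower bound is Lemma 1(c). Take a profile with $K(u,v)\le t$, and put $V=\|d\|_2^2/(4a)$. Then $H^2\le t$ and $H^2\le V$. Therefore $H^2\le t^\beta V^{p/2}\le2^\beta\Phi_G(t)\operatorname{cost}(d)$.

**Part (b).** For $r=1-y\in(0,1)$, concavity and (31) give

$$\left(\frac{2r}{1+r}\right)^{2/3}\le1-\frac{2y}{3(2-y)}\le1-\frac y3-\frac{y^2}6\le\omega(r).$$

So $\omega(r)^3\ge(2\min(r,1)/(1+r))^2$ for all $r>0$. By homogeneity, this is the inequality

$$\mathsf h(x,x')\le\left(\frac{\mathsf k(x,x')}2\right)^{3/4}\left(\frac{(x-x')^2}{4\min(x,x')}\right)^{1/4}.$$

Hölder's inequality now yields $H^2\le(t/2)^{3/4}V^{1/4}$. If $\alpha\le3/2$, then $\beta\le3/4$. Taking a weighted geometric mean with $H^2\le V$ gives

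$$H^2\le(t/2)^\beta V^{p/2}\le\Phi_G(t)\operatorname{cost}(d).$$

**Part (c).** Note that $\alpha\to\infty$ means $p\to0$ and $\beta\to1$. We begin with profiles made of one wavelet. For $1/2\le c\le0.6$, let $F_c(y)=\mathsf h(1+y,1)-c\,\mathsf k(1+y,1)$, and define

$$\chi_c(z)=\frac{H^2(1+z\psi,1)-cK(1+z\psi,1)}{z^2}=\int_{\mathbb R}\psi^2\int_0^1(1-s)F_c''(sz\psi)\,ds\,dx.$$

The last expression gives $\chi_c(0)=(1/2-c)/2$. For $1/2\le1+y\le2$,

$$F_c''''(y)=\tfrac{15}8(1+y)^{-7/2}-2c(1+y)^{-3}>0.$$

Hence $\chi_c$ is strictly convex on the interval of $z$ for which $1/2\le1+z\psi\le2$.

Since $\chi_{1/2}(0)=0$, there are arbitrarily small $z$ with $\chi_{1/2}(z)>0$. Fix one for which $u=1+z\psi$ is a profile, and let $t=K(u,1)$. As $p\to0$, we have $\Phi(t)\ge H^2(u,1)/|z|^p\to H^2(u,1)>t/2$, whereas $\Phi_G(t)\to t/2$. This proves the first assertion.

Now assume $b\le2a$. Some $v$ satisfies $a\le v(1+z\psi)\le b$ exactly when $z$ belongs to

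$$Z=\{z:\sup(1+z\psi)\le(b/a)\inf(1+z\psi)\}.$$

This is a compact interval with $0$ in its interior. On $Z$ we have $1/2\le1+z\psi\le2$, and at each endpoint the value of $v$ is unique.

Let $c$ be the maximum over $Z$ of $H^2(1+z\psi,1)/K(1+z\psi,1)$, extended by continuity as $1/2$ at zero. Then $1/2\le c\le0.6$ and $\chi_c\le0$ on $Z$. Strict convexity forces $\chi_c<0$ in the interior. So $c>1/2$, and the maximum is attained only at endpoints.

Consequently every one-wavelet profile satisfies $H^2\le cK$. Equality holds for some such profile, say with $K=t_*$. Equality can hold only if $K\in\mathcal T=\{2^it_\pm:i\in\mathbb Z\}$, where $t_\pm$ are the divergences of the level-zero profiles at the two endpoints. The profile attaining equality shows that

$$\liminf_{p\to0}\ \inf_{q\le p}\ t_*^{-\beta}\Phi(t_*)\ge c.$$

Fix $t>0$ outside $\mathcal T$. It remains to prove that $\limsup_{p\to0}\sup_{q\le p}\Phi(t)<ct$.

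Suppose not. Then, along a sequence $p\to0$, there are profiles with

$$K(u,v)\le t,\qquad H^2(u,v)\ge(c-o(1))\,t\sum_\mu|d_\mu|^p. \tag{32}$$

Since $H^2\le K$, we have $\sum|d_\mu|^p\le1/c+o(1)$. Let $\zeta$ be a coefficient of largest modulus. It is bounded, because $\|d\|_2^2\le Ct$. It is bounded away from zero, by (32) and the inequality $H^2\le|\zeta|^{2-p}\sum|d_\mu|^p/(4a)$. Thus $|\zeta|^p\to1$ and $\liminf H^2\ge ct$.

The $p$th powers of the other coefficients sum to at most $1/c-1+o(1)$, and $1/c-1<1$. Their $\ell_2$ norm is at most their $\ell_p$ quasi-norm, so it tends to zero. After a translation,

$$u-v=\zeta\psi_{j,0}+o(1)\quad\text{in }L_2(\mathbb R).$$

The level $j$ is bounded above, since $|\zeta|\le(b-a)\|\psi\|_12^{-j/2}$.

If $j\to-\infty$ along a subsequence, then $\int|u-v|^3\to0$, because $u-v$ is uniformly bounded. By (12), $H^2=K/2+o(1)\le t/2+o(1)$. This contradicts $c>1/2$.

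Otherwise, pass to a subsequence on which $j$ is fixed and $(v,\zeta)$ converges. The limit is a one-wavelet profile. By (12), it has $K\le t$ and $H^2\ge ct$. So $H^2=cK$ and $K=t$, which contradicts $t\notin\mathcal T$. ■

## Appendix V
## Proof of the Poisson Intensity Result

**Proof of Corollary 2** Given $n$, the event locations form an independent sample from $f$, once they are put in random order. The event $|n-I|>I^{2/3}$ has probability smaller than every power of $1/I$. Off this event, $\Phi(t_n)\sim\Phi(\beta\log I/I)$ uniformly, by Lemma 1(b). Moreover

$$H(If,n\hat f)\le\sqrt I\,H(f,\hat f)+|\sqrt n-\sqrt I|,\qquad\mathbb E(\sqrt n-\sqrt I)^2\le1.$$

Since $H^2(f,\hat f)\le2$ and $I\,\Phi(\beta\log I/I)\to\infty$, the upper bound follows from Theorem 1.

For the lower bound, start from a sample of size $n'=\lceil I+I^{2/3}\rceil$ and draw an independent Poisson variable $n$ with mean $I$. If $n\le n'$, apply $\check g$ to the first $n$ observations and output $\check g/I$. Otherwise output $1$. This estimator of $f$ has risk at most $I^{-1}\mathbb E\,H^2(If,\check g)+2\Pr(n>n')$. Its maximal risk is at least $\mathcal R_{n'}$, and Theorem 1 completes the proof. ■
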